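# A Short Proof of Skeel's Equilibration Criterion for Markov Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

Discarding the first samples of a Markov chain Monte Carlo run weakens the influence of the starting state, but it also shortens the average. Skeel calls a state equilibrated if, for long runs, nothing is gained by discarding. For irreducible mixing chains with finitely many states, he expands the mean square error to second order and deduces a necessary and sufficient condition for a state to be equilibrated. This article gives a short proof of both results, with the same hypotheses and the same explicit constants. Splitting off the first sample reduces the error to a power iteration with a fixed matrix, whose limit gives the expansion with an exponentially small remainder. The same recurrence yields Skeel's exact error formula for all irreducible finite chains.

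## 1 Overview

A Monte Carlo calculation based on a Markov chain has to start somewhere, and it is customary to throw away an initial stretch of the output. Skeel [8] asks for which starting states this is unnecessary. His main result, for irreducible mixing chains with finitely many states, has two parts. The first [8, Prop. 3] is that the mean square error of a run of length $N$, started at $x$ and with $m$ samples discarded, is
$$\frac{\alpha}{N}+\frac{\beta_m(x)}{N^2}+\mathcal O\Big(\frac1{N^3}\Big)$$
for fixed $m$, with explicit coefficients. The second [8, Prop. 4] is that $x$ is equilibrated exactly when $m=0$ minimizes $\beta_m(x)$. Both are derived from an exact formula [8, Prop. 2], which is obtained by evaluating a double sum of correlations and regrouping the six resulting terms.

Related results have been reached in several ways. Rudolf [7, Prop. 7] also starts from the double sum, for reversible chains. Awad and Glynn [1] give second-order expansions in Markov and regenerative settings. Chen, Devraj, Bušić, and Meyn [2] treat the more general problem of linear stochastic approximation, using a martingale decomposition and two Poisson equations. A continuous-time analogue [4, Prop. 3] is deduced from asymptotic expansions of two moment matrices. Second moments of sums along a chain are also an old subject in the theory of Markov rewards, where generating functions [3] and elementary or recursive methods [6, 9, 10, 11] are used.

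The proof given here borrows three familiar devices. Conditioning a second moment on the first transition is standard for Markov rewards [9, 10]. Subtracting a linearly growing solution of a reward recurrence goes back to Howard [5]. Absorbing a forcing term into a block triangular matrix is the discrete form of a construction of Van Loan [12]. The contribution is to combine them so that Skeel's theorem needs no double sum, martingale, transform, or estimate of cross terms. The only outside facts used are the Perron–Frobenius theorem and the Jordan form.

Section 2 recalls the definitions. Section 3 derives the recurrence and, as a by-product, the exact formula. Section 4 proves the main result. Propositions 2, 3, and 4 below contain the propositions of [8] with the same numbers. The closing discussion compares the proofs and takes up the open questions of [8].

## 2 Markov Chain Monte Carlo Estimates

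Let $\mathbf x_0,\mathbf x_1,\ldots$ be a Markov chain, and let $A$ be a real observable with stationary mean $\mu$. Angle brackets denote expectation. For $0\le m<N$, the squared error of the estimate that omits $m$ samples is
$$\mathbf D^2_{m,N}(x)=\Big(\frac1{N-m}\sum_{n=m}^{N-1}A(\mathbf x_n)-\mu\Big)^2\qquad\text{given }\mathbf x_0=x .$$

**Definition 1** (Skeel [8]). *The state $x$ is* equilibrated *for the observable $A$ if*
$$\limsup_{N\to\infty}N^2\big\langle \mathbf D^2_{m,N}(x)-\mathbf D^2_{0,N}(x)\big\rangle\ge0\qquad\textit{for every }m\ge1 .$$

## 3 Ergodic Finite-State Chains

From now on the states are $1,\ldots,\nu$ and the transition matrix $P$ is irreducible. Write $e$ for the vector of ones and $e_x$ for the coordinate vector of state $x$. By the Perron–Frobenius theorem, there is a unique stationary distribution $\pi$, it is positive, and the only vectors fixed by $P$ are the multiples of $e$.

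Put $Q=P-e\pi^{\mathsf T}$. Then $Qe=0$ and $\pi^{\mathsf T}Q=0$, so
$$P^n=e\pi^{\mathsf T}+Q^n\qquad\text{for }n\ge1. \tag{1}$$
If $Qv=v$, then $\pi^{\mathsf T}v=0$ and $Pv=v$, which forces $v=0$. Hence $Z=(I-Q)^{-1}$ exists. It satisfies $QZ=Z-I$ and $\pi^{\mathsf T}Z=\pi^{\mathsf T}$.

Let $D=\operatorname{diag}(A(1),\ldots,A(\nu))-\mu I$, and set
$$f=De,\qquad g=Zf,\qquad h=D(2g-f)=D(I+Q)ZDe .$$
In this notation the constants of [8] are
$$c=Zh,\qquad \alpha=\pi^{\mathsf T}c=\pi^{\mathsf T}h,\qquad \beta=\pi^{\mathsf T}D(f-2Zg).$$
The equation $(I-Q)c=h$ can be written as
$$c+\alpha e=Pc+h. \tag{2}$$

The following recurrence is the basis of everything else.

**Proposition 1.** *Let $P$ be irreducible, and define*
$$w_0=c,\qquad w_N=Pw_{N-1}+2DQ^Ng\quad\textit{for }N\ge1 . \tag{3}$$
*Then, for $0\le m<N$,*
$$\big\langle\mathbf D^2_{m,N}(x)\big\rangle=\frac{\alpha}{N-m}+\frac{e_x^{\mathsf T}P^m(c-w_{N-m})}{(N-m)^2}, \tag{4}$$
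*and, for $N\ge0$,*
$$\pi^{\mathsf T}w_N=-\beta-2\pi^{\mathsf T}DQ^{N+1}Zg. \tag{5}$$

*Proof.* Let $\mathbf S_N=\sum_{n=0}^{N-1}f_{\mathbf x_n}$, and let $u_N$ be the vector whose component $x$ is $\langle\mathbf S_N^2\rangle$ given $\mathbf x_0=x$. Thus $u_0=0$. Starting from $x$, take expectations in the identity
$$\mathbf S_N^2=(\mathbf S_N-f_x)^2+f_x(2\mathbf S_N-f_x).$$
The sum $\mathbf S_N-f_x$ consists of $N-1$ samples beginning at $\mathbf x_1$, so its square has expectation $e_x^{\mathsf T}Pu_{N-1}$. Since $\pi^{\mathsf T}f=0$, Eq. (1) gives $\langle\mathbf S_N\rangle=e_x^{\mathsf T}\sum_{n=0}^{N-1}Q^nf=e_x^{\mathsf T}(g-Q^Ng)$. Therefore
$$u_N=Pu_{N-1}+h-2DQ^Ng .$$
By Eq. (2), the sequence $N\alpha e+c$ satisfies this recurrence with the last term omitted. The difference $N\alpha e+c-u_N$ thus satisfies (3), and so equals $w_N$. This proves (4), because conditioning on $\mathbf x_m$ gives $\langle\mathbf D^2_{m,N}(x)\rangle=e_x^{\mathsf T}P^mu_{N-m}/(N-m)^2$.

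At $N=0$, both sides of (5) equal $\pi^{\mathsf T}D(2g-f)$, since $QZ=Z-I$. In passing from $N-1$ to $N$, both sides change by $2\pi^{\mathsf T}DQ^Ng$. ∎

The exact formula of [8] follows directly. It is not needed in the rest of the article.

**Proposition 2.** *If $P$ is irreducible and $N\ge1$, then*
$$N^2\big\langle\mathbf D^2_{0,N}(x)\big\rangle=N\alpha+\beta+e_x^{\mathsf T}c+2\pi^{\mathsf T}DQ^NZg-e_x^{\mathsf T}Q^Nc-2\sum_{n=0}^{N-1}e_x^{\mathsf T}Q^nDQ^{N-n}g .$$

*Proof.* Since $Qe=0$, Eq. (3) says that the vectors $v_0=c$ and $v_N=w_N-e\pi^{\mathsf T}w_{N-1}$ satisfy $v_N=Qv_{N-1}+2DQ^Ng$. Hence
$$w_N=e\pi^{\mathsf T}w_{N-1}+Q^Nc+2\sum_{n=0}^{N-1}Q^nDQ^{N-n}g .$$
Substitute this and (5) into (4) with $m=0$. ∎

## 4 Mixing Finite-State Chains

Suppose now that the chain is also mixing, that is, $P^n\to e\pi^{\mathsf T}$. By Eq. (1), this means that the spectral radius $\varrho$ of $Q$ is less than 1.

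**Proposition 3.** *Let $P$ be irreducible and mixing, and let $\varrho<r<1$. Then, uniformly for $0\le m<N$,*
$$\big\langle\mathbf D^2_{m,N}(x)\big\rangle=\frac{\alpha}{N-m}+\frac{\beta+e_x^{\mathsf T}P^mc}{(N-m)^2}+\mathcal O(r^{N-m}). \tag{6}$$
*In particular, for each fixed $m\ge0$,*
$$\big\langle\mathbf D^2_{m,N}(x)\big\rangle=\frac\alpha N+\frac{\beta_m(x)}{N^2}+\mathcal O\Big(\frac1{N^3}\Big),\qquad \beta_m(x)=m\alpha+\beta+e_x^{\mathsf T}P^mc. \tag{7}$$

*Proof.* The recurrence (3) is a power iteration:
$$\begin{bmatrix}w_N\\ Q^Ng\end{bmatrix}=M^N\begin{bmatrix}c\\ g\end{bmatrix},\qquad M=\begin{bmatrix}P&2DQ\\ 0&Q\end{bmatrix}.$$
The matrix $P$ fixes $e$ and agrees with $Q$ on the complementary invariant subspace $\{v:\pi^{\mathsf T}v=0\}$. So 1 is an algebraically simple eigenvalue of $M$, with eigenvector $(e,0)$, and every other eigenvalue of $M$ is an eigenvalue of $Q$. By the Jordan form, $w_N=\gamma e+\mathcal O(r^N)$ for some scalar $\gamma$. Letting $N\to\infty$ in (5) gives $\gamma=-\beta$.

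Now (4) gives (6), uniformly in $m$ because $e_x^{\mathsf T}P^m$ is a probability vector. Eq. (7) follows from $1/(N-m)=1/N+m/N^2+\mathcal O(1/N^3)$. ∎

**Proposition 4.** *Let $P$ be irreducible and mixing. A state $x$ is equilibrated if and only if*
$$\beta_0(x)\le\beta_m(x)\qquad\textit{for every }m\ge1 .$$
*For each $m\ge1$, this inequality is equivalent to*
$$e_x^{\mathsf T}(I-P^m)c\le m\alpha, \tag{8}$$
*and also to $e_x^{\mathsf T}(I-Q^m)c\le(m+1)\alpha$.*

*Proof.* By (7), the sequence in Definition 1 converges to
$$\beta_m(x)-\beta_0(x)=m\alpha-e_x^{\mathsf T}(I-P^m)c .$$
For the last form, Eq. (1) gives $P^mc=\alpha e+Q^mc$. ∎

If only the criterion is wanted, the limit can be found without $M$, Eq. (5), or the constant $\beta$:

*Alternative proof.* The forcing term in (3) is summable and $P$ does not increase the maximum norm, so $w_N$ is bounded. For fixed $m$, Eq. (4) therefore gives
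$$N^2\big\langle\mathbf D^2_{m,N}(x)-\mathbf D^2_{0,N}(x)\big\rangle=m\alpha-e_x^{\mathsf T}(I-P^m)c+e_x^{\mathsf T}(w_N-P^mw_{N-m})+\mathcal O(1/N).$$
The forcing term tends to zero, so $m$ applications of (3) show that $w_N-P^mw_{N-m}\to0$. ∎

**Corollary 1.** *Let $P$ be irreducible and mixing. Then $\alpha\ge0$, and every state $x$ with $c_x\le\alpha+\min_yc_y$ is equilibrated. In particular, an equilibrated state exists.*

*Proof.* By (7), $\alpha=\lim_{N\to\infty} N\langle\mathbf D^2_{0,N}(x)\rangle\ge0$. For a state as described and any $m\ge1$,
$$e_x^{\mathsf T}(I-P^m)c\le c_x-\min_yc_y\le\alpha\le m\alpha .$$
Any state minimizing $c_x$ qualifies. ∎

## 5 Discussion

In [8], the main result is reached through the exact formula. The constants emerge from regrouping the double sum, and one must then see that the leftover terms, including a convolution of powers of $Q$, are negligible. Here the exact formula is bypassed. The quantities $\alpha$ and $c$ are the slope and intercept of a particular solution of one recurrence, $-\beta e$ is the limit of what remains, and the rate of convergence is read from the diagonal blocks of $M$. The argument also avoids the separate martingale and telescoping terms of [2] and the moment-matrix expansions of [4], although those papers address other settings. No novelty is claimed for the existence of a second-order expansion or for the first-step recurrence by itself, and the older derivations in [1, 3, 6, 9, 11] have not been compared with this one line by line.

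Three questions are left open in [8]:

1. Does (8) for $m=1$ imply (8) for all $m$? Failing that, is there a sufficient condition that does not enumerate $m$?
2. Does $c\ne0$ imply $\alpha>0$?
3. For $\mathbf x$ drawn from $\pi$, does $\Pr(\beta_0(\mathbf x)\le\beta_m(\mathbf x))$ have a positive lower bound independent of $m$? Can the bound also be independent of the observable or the chain?

Corollary 1 supplies a sufficient condition for the first question. For the third, it supplies the bound $\min_y\pi_y$, which does not depend on $m$, $D$, or $Q$. The next example refutes both implications and rules out a universal bound.

**Example 1.** Let $0<\varepsilon<1$. Let $\xi_0,\xi_1,\ldots$ be independent, equal to $0$ with probability $\varepsilon$ and to each of $\pm1$ with probability $(1-\varepsilon)/2$. The pairs $\mathbf x_n=(\xi_n,\xi_{n+1})$ form a chain with nine states. It is irreducible and mixing because $P^2=e\pi^{\mathsf T}>0$.

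Take $A(a,b)=a-b$, so that $\mu=0$ and $\sum_{n=m}^{N-1}A(\mathbf x_n)=\xi_m-\xi_N$. Given $\mathbf x_0=x=(a,b)$, for $N\ge2$ and $m<N$ we have
$$(N-m)^2\big\langle\mathbf D^2_{m,N}(x)\big\rangle=\langle\xi_m^2\rangle+1-\varepsilon .$$
Comparison with (7) shows that $\alpha=0$ and
$$\beta_0(x)=a^2+1-\varepsilon,\qquad\beta_1(x)=b^2+1-\varepsilon,\qquad\beta_m(x)=2(1-\varepsilon)\quad\text{for }m\ge2 .$$
The state $(1,1)$ satisfies (8) for $m=1$ but not for $m=2$. Since $\beta_0(x)=\beta+c_x$ is not constant, $c\neq0$ although $\alpha=0$. Finally, $\beta_0(x)\le\beta_2(x)$ holds exactly when $a=0$, and these states are equilibrated. Their total probability is $\varepsilon$, which can be arbitrarily small.

This chain is not reversible and has $\alpha=0$. Versions of the questions that exclude such chains are not addressed here.
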